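# How Many Observations Make the EM and em Algorithms Agree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hidden statistics of a stochastic network can be filled in by conditional expectation, as in the EM algorithm, or by e-projection, as in the em algorithm. Amari (1995) showed that the two agree asymptotically in the number $T$ of observations. We determine how large $T$ must be when the sample space is finite, the observations are i.i.d., and only the average of the visible statistic is given. For an integer-valued visible statistic, the two steps differ by $O(1/T)$ in total variation, with an explicit constant independent of the parameter and the data. For $d$ binary visible statistics, with $d$ large and $T\ge d^3$, the largest possible difference is $\min\{1,\Theta(d)^{d/2}/T\}$ up to a factor of two. In a one-parameter example, the limits of the algorithms stay almost maximally apart until $T$ reaches this superexponential size. When the steps are taken at the distribution generating the data, their worst expected Kullback–Leibler divergence is instead $(1+o(1))\,d\log d/(2T)$ as $d\to\infty$, uniformly in $T\ge d\log d$. An example shows that the suggested extension of the equivalence to non-identically distributed data is false.

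**key words:** EM algorithm, em algorithm, e-projection, conditional limit theorem, Boltzmann machine, circuit, sample size

## 1 Introduction

A learning network with hidden units has to supply values for statistics that nobody has observed. The EM algorithm (Dempster, Laird and Rubin, 1977) uses their conditional expectation under the current candidate distribution. The em algorithm (Csiszár and Tusnády, 1984) uses the distribution that is consistent with the data and closest to the candidate in divergence. The remaining halves of the two algorithms are identical.

Amari (1995) compared the two geometrically; see Hino, Akaho and Murata (2022) for later developments. His Theorem 7 states that they are asymptotically equivalent. He distinguishes the faithful case, where the model generates the data, from the approximation problem, where it need not. The central limit theorem is invoked for the first and large deviations for the second, and an extension to non-identically distributed data is suggested. Neither argument tells how many observations are enough.

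The question belongs to the theory of conditional limit theorems (Van Campenhout and Cover, 1981; Csiszár, 1984; Dembo and Zeitouni, 1996). Diaconis and Freedman (1988) obtained errors of order $1/T$ for one-dimensional families under uniform regularity conditions. Takayama, Kuriki and Takemura (2018) proved convergence for general finite lattice models, with a fixed parameter and data along an interior ray. Mano (2025) uses this approximation for sampling. Goodman (2022) gives sharp orders for the related saddlepoint approximation of the score, uniformly on compact interior sets. To our knowledge, no earlier result gives a $1/T$ bound for general lattice models that is uniform in the parameter and the data, or determines the dependence on dimension.

We obtain the following results. The first four concern i.i.d. observations on a finite sample space.

1. If the visible statistic takes $n$ values in $\mathbb Z^d$, the two steps differ in total variation by at most $400n^3G/T$. Here $G$ is the largest degree of a minimal integer relation among the values. No condition is placed on the candidate or the data.
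2. For $d$ binary statistics, the sample size needed in the approximation problem is $\Theta(d)^{d/2}$ in the worst case. The lower bound holds for typical samples from a fixed source, and it separates the limits of the algorithms as well as their steps.
3. For Boltzmann machines with unrestricted weights, whose $N$ visible units are observed through first and second moments, the corresponding size is $N^{\Theta(N^2)}$.
4. For $d$ binary statistics and a candidate equal to the source, the size needed is $\Theta(d\log d)$. We find the worst expected divergence with its leading constant.
5. Without identical distributions, the em estimator can be inconsistent while the maximum likelihood estimator is consistent.

Section 2 expresses both steps through count vectors. Section 3 proves the uniform bound, and Section 4 constructs the matching examples. Section 5 treats the faithful case and Section 6 the product space. The published results on which the proofs rely are stated in the Appendix.

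## 2 The Two Steps on a Finite Sample Space

### 2.1 E-step and e-step

Let $S$ be an exponential family on a finite set $\Omega$, with sufficient statistic $(\mathbf r_v,\mathbf r_h)$ and $\mathbf r_v\in\mathbb Z^d$. From a sample $\omega_1,\dots,\omega_T$ we observe only
$$\mathbf b=\frac1T\sum_{t=1}^T\mathbf r_v(\omega_t).$$
We write $K(Q\|P)$ for the Kullback–Leibler divergence, with natural logarithms, and $\Delta(Q,P)=\frac12\sum_\omega|Q(\omega)-P(\omega)|$ for the total variation distance.

For a strictly positive candidate $P\in S$, define
$$Q^E(\omega)=P^{\otimes T}\{\omega_1=\omega\mid \mathbf b\},\qquad 
Q^e=\arg\min\{K(Q\|P): E_Q[\mathbf r_v]=\mathbf b\}. \tag{2.1}$$
By exchangeability, the E-step fills in the hidden statistic with $E_{Q^E}[\mathbf r_h]$. The minimum in (2.1) is over all distributions on $\Omega$, but by (A1) it is attained in $S$, or in its closure for boundary data. Thus $Q^e$ is the e-projection of $P$ onto the data manifold $D$, and the e-step fills in $E_{Q^e}[\mathbf r_h]$.

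We call $\Delta(Q^E,Q^e)$ the **gap**. It is the largest disagreement between the steps over hidden statistics with values in $[0,1]$. When $S$ is the full simplex, $Q^E$ and $Q^e$ are themselves the two points chosen in $D$.

### 2.2 Count vectors and circuits

Given $\mathbf r_v$, both distributions in (2.1) have the same conditional law as $P$. Merging states with equal visible values therefore changes neither their distance nor their divergence. Let $\mathbf a_1,\dots,\mathbf a_n$ be the distinct visible values and $p_1,\dots,p_n$ their probabilities under $P$. The count vectors compatible with the data form the set
$$\mathcal F=\Big\{\mathbf u\in\mathbb Z_{\ge0}^n:\ \sum u_i=T,\ \sum u_i\mathbf a_i=T\mathbf b\Big\},$$
and their conditional law is
$$\pi(\mathbf u)\propto\prod_i \frac{p_i^{u_i}}{u_i!},\qquad \mathbf u\in\mathcal F. \tag{2.2}$$
We have $TQ^E=E_\pi[\mathbf u]$. The vector $\hat{\mathbf u}=TQ^e$ minimizes
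$$\Phi(\mathbf v)=\sum v_i\log(v_i/p_i)$$
over nonnegative *real* vectors satisfying the same linear constraints.

Differences of count vectors lie in the lattice
$$L=\Big\{\mathbf z\in\mathbb Z^n:\ \sum z_i=0,\ \sum z_i\mathbf a_i=0\Big\}.$$
A **circuit** is a nonzero element of $L$ with inclusion-minimal support and coprime entries. Its degree is $\deg\mathbf z=\frac12\|\mathbf z\|_1$. Let $G$ be the largest degree of a circuit, with $G=0$ if $L=\{0\}$.

**Example 1. Three visible values.** For the values $0,1,g$, where $g\ge2$ is an integer, the circuits are $\pm(g-1,-g,1)$, and $G=g$. While $T<g$, the observed average determines every count, so the E-step returns the empirical distribution. The e-step always returns an exponential tilt of the candidate, or a limit of tilts. If $g$ is replaced by an irrational number, this situation persists for all $T$. This is why we assume integer values.

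## 3 A Uniform Bound for the Gap

**Theorem 1.** For every $T\ge1$, every strictly positive candidate and every attainable observation $\mathbf b$,
$$\Delta(Q^E,Q^e)\le\frac{400\,n^3G}{T}. \tag{3.1}$$

Proximity theorems of integer programming locate the *mode* of (2.2) near $\hat{\mathbf u}$ (Cook et al., 1986; Hochbaum and Shanthikumar, 1990). The mean is harder to locate. The counts can fluctuate on the scale $\sqrt T$, and $\pi$ can have several widely separated peaks. We separate the peaks by conditioning on a parity class, and then show that the fluctuations within a class cancel.

If $L=\{0\}$, the constraints have a single real solution and the gap is zero. Assume otherwise. Then $L$ has rank at most $n-2$, so congruence modulo $2L$ divides $\mathcal F$ into at most $2^{n-2}$ classes. In each class $C$ choose a maximizer $\mathbf u^\circ$ of $\pi$. For $\mathbf u\in C$ put
$$\boldsymbol\delta=\mathbf u-\mathbf u^\circ,\qquad h_i=u_i^\circ+1,\qquad \langle\mathbf v,\mathbf w\rangle=\sum_i\frac{v_iw_i}{h_i}.$$
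Let $\|\cdot\|$ be the associated norm, a regularized Fisher norm that depends on the class. Expectation conditional on $C$ is denoted by $E_C$.

Set $\pi=0$ outside $\mathcal F$. For $\mathbf u\in\mathcal F$ and $\mathbf y\in L$,
$$\rho_{\mathbf y}(\mathbf u):=\frac{\pi(\mathbf u-\mathbf y)}{\pi(\mathbf u)}
=\prod_{y_i>0}\prod_{k=0}^{y_i-1}\frac{(u_i-k)_+}{p_i}\ \prod_{y_i<0}\prod_{k=1}^{|y_i|}\frac{p_i}{u_i+k}. \tag{3.2}$$

### 3.1 The mode of a class

The first lemma adapts the proximity argument just cited.

**Lemma 1.** In every class, $\|\mathbf u^\circ-\hat{\mathbf u}\|_1\le4nG$.

**Proof.** By (A3), $\mathbf u^\circ-\hat{\mathbf u}$ is a positive combination of at most $n$ circuits whose signs agree with its own. It suffices to show that each coefficient is at most 2.

Suppose that $\mathbf z$ has coefficient $\gamma>2$. Then $u_i^\circ\ge\hat u_i+\gamma z_i$ when $z_i>0$, and $u_i^\circ\le\hat u_i+\gamma z_i$ when $z_i<0$. Hence $\hat{\mathbf u}+t\mathbf z$ is feasible for $0\le t\le\gamma$. Along this segment $\Phi$ is strictly convex and is smallest at $t=0$. Its derivative at $\mathbf w=\hat{\mathbf u}+(\gamma-2)\mathbf z$ is therefore positive:
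$$\sum_{z_i\ne0} z_i\log(w_i/p_i)>0.$$

Apply (3.2) at $\mathbf u^\circ$ with $\mathbf y=2\mathbf z$. Each numerator $u_i^\circ-k$ is at least $w_i$, and each denominator $u_i^\circ+k$ is at most $w_i$. Thus
$$\rho_{2\mathbf z}(\mathbf u^\circ)\ge\prod_{z_i\ne0}(w_i/p_i)^{2z_i}>1.$$
This contradicts the choice of $\mathbf u^\circ$, since $\mathbf u^\circ-2\mathbf z$ lies in the same class. ∎

### 3.2 Fluctuations within a class

The midpoint of two congruent lattice points is a lattice point. This fact is used to cluster near-optimal points in algorithms for the closest vector problem (Aggarwal, Dadush and Stephens-Davidowitz, 2015). Here it gives a moment bound.

**Lemma 2.** $E_\pi\|\boldsymbol\delta\|^2\le64n^2$.

**Proof.** For $\mathbf u\in C$, the midpoint $\mathbf m=(\mathbf u+\mathbf u^\circ)/2$ belongs to $\mathcal F$. With $s_i=|\delta_i|/2$,
$$\frac{u_i!\,u_i^\circ!}{(m_i!)^2}=\prod_{k=1}^{s_i}\Big(1-\frac{s_i}{m_i+k}\Big)^{-1}\ge\exp\frac{\delta_i^2}{4(h_i+|\delta_i|)},$$
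because $m_i+s_i\le h_i+|\delta_i|$. Put
$$J_i=\frac{\delta_i^2}{8(h_i+|\delta_i|)},\qquad J=\sum_iJ_i.$$
Then
$$\pi(\mathbf m)\ge\sqrt{\pi(\mathbf u)\pi(\mathbf u^\circ)}\;e^J\ge\pi(\mathbf u)e^J.$$
The map $\mathbf u\mapsto\mathbf m$ is injective on each class. Summation gives $E_\pi[e^J]\le2^{n-2}$.

By Markov's inequality, $J$ is stochastically dominated by $n-2$ plus a standard exponential variable. Hence $E[J]\le n-1$ and $E[J^2]\le(n-1)^2+1$. Finally,
$$\delta_i^2=8J_ih_i+8J_i|\delta_i|\le8J_ih_i+\tfrac12\delta_i^2+32J_i^2.$$
Since $h_i\ge1$, this yields $\|\boldsymbol\delta\|^2\le16J+64J^2$. Taking expectations proves the lemma. ∎

### 3.3 The mean of a class

**Lemma 3.** For every class $C$ and every $\mathbf y\in2L$,
$$\langle\mathbf y,E_C\boldsymbol\delta\rangle\le3\big(1+E_C\|\boldsymbol\delta\|^2\big)\|\mathbf y\|^2. \tag{3.3}$$

**Proof.** If $\|\mathbf y\|\ge1/2$, the Cauchy–Schwarz inequality bounds the left side by $2\|\mathbf y\|^2E_C\|\boldsymbol\delta\|$, which suffices.

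Let $\|\mathbf y\|<1/2$. Then $|y_i|\le y_i^2<h_i/4$, so $\mathbf u^\circ+\mathbf y$ is nonnegative and belongs to $C$. Maximality of $\mathbf u^\circ$ gives $\rho_{\mathbf y}(\mathbf u^\circ+\mathbf y)\ge1$. Translation by $\mathbf y$ preserves the congruence class, so $E_C[\rho_{\mathbf y}(\mathbf u)]\le1$. Consequently,
$$E_C\left[\frac{\rho_{\mathbf y}(\mathbf u)}{\rho_{\mathbf y}(\mathbf u^\circ+\mathbf y)}\right]\le1. \tag{3.4}$$

The probabilities $p_i$ cancel in this ratio. Put $\mathbf w=\boldsymbol\delta-\mathbf y$. By (3.2), coordinate $i$ contributes $|y_i|$ factors. They have the form $(1+w_i/g)_+$ if $y_i>0$ and $(1+w_i/g)^{-1}$ if $y_i<0$, where in each factor
$$|g-h_i|\le|y_i|\le h_i/4.$$
Every factor is therefore at least $(1+\xi)_+$, with $\xi=\operatorname{sgn}(y_i)w_i/g$. Summing over all the factors, we have
$$\sum|\xi|\le\tfrac43\|\mathbf y\|\|\mathbf w\|,\qquad
\Big|\sum\xi-\langle\mathbf y,\mathbf w\rangle\Big|\le\frac43\sum_i\frac{y_i^2|w_i|}{h_i^2}\le\tfrac43\|\mathbf y\|^2\|\mathbf w\|. \tag{3.5}$$

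Let $X_+$ and $X_-$ be the sums of the positive and negative parts of the numbers $\xi$. Then
$$\prod(1+\xi)_+\ge(1+X_+)(1-X_-)\ge1+\sum\xi-\tfrac14\Big(\sum|\xi|\Big)^2.$$
Insert this in (3.4) and use (3.5). The result is
$$\langle\mathbf y,E_C\boldsymbol\delta\rangle\le\|\mathbf y\|^2\,E_C\Big[\big(1+\tfrac23\|\mathbf w\|\big)^2\Big].$$
Since $\|\mathbf w\|\le\|\boldsymbol\delta\|+1/2$, the square is at most $\frac49(2+\|\boldsymbol\delta\|)^2\le3(1+\|\boldsymbol\delta\|^2)$. ∎

**Proof of Theorem 1.** Decompose $E_C\boldsymbol\delta$ by (A3). If $\mathbf z$ occurs with coefficient $\gamma$, agreement of signs gives $\langle\mathbf z,E_C\boldsymbol\delta\rangle\ge\gamma\|\mathbf z\|^2$. Lemma 3 with $\mathbf y=2\mathbf z$ shows that $\gamma\le6(1+E_C\|\boldsymbol\delta\|^2)$. Hence
$$\|E_C\boldsymbol\delta\|_1\le12nG\big(1+E_C\|\boldsymbol\delta\|^2\big).$$
Averaging over the classes and using Lemmas 1 and 2, we get
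$$\|E_\pi[\mathbf u]-\hat{\mathbf u}\|_1\le4nG+12nG(1+64n^2)\le800n^3G.$$
Division by $2T$ gives (3.1). ∎

## 4 Examples Where the Algorithms Stay Apart

### 4.1 Families with one circuit

Suppose that $n\le d+2$ and $L=\mathbb Z\mathbf z$. Divide the positive and negative parts of $\mathbf z$ by $\deg\mathbf z$. This gives distributions $q^+$ and $q^-$ with disjoint supports and equal visible means.

Fix $0<\alpha\le1/2$ and a distribution $V$ whose masses are all at least $1/(2n)$. Define a source and a candidate by
$$R=(1-\alpha)q^-+\alpha V,\qquad P=(1-\alpha)q^++\alpha V. \tag{4.1}$$
Their visible means agree, and $\Delta(R,P)=1-\alpha$. Let $\hat R$ be the empirical distribution of $T$ independent draws from $R$. In this section, $o(1)$ refers to $d\to\infty$ with $\alpha$ fixed, uniformly in $T$.

**Lemma 4.** Let $d^3\le T<\deg\mathbf z$. The E-step returns $\hat R$ for every candidate. For large $d$, with probability at least $1-d^{-1/2}$, both $\hat R$ and $Q'=P+\hat R-R$ are strictly positive distributions with visible mean $\mathbf b$, and
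$$K(\hat R\|R)=o(1),\qquad K(Q'\|P)=o(1). \tag{4.2}$$
On this event, the gap at $P$ is $1-\alpha+o(1)$.

**Proof.** Distinct elements of $\mathcal F$ would have $\ell_1$ distance at least $2\deg\mathbf z>2T$, which is impossible. Thus $\mathcal F$ is a single point and $Q^E=\hat R$.

Since $E\|\hat R-R\|_2^2\le1/T$, we have $\|\hat R-R\|_2^2\le d^{-5/2}$ with the stated probability. All masses of $R$ and $P$ are at least $\alpha/(2n)$, which exceeds $d^{-5/4}$ for large $d$. This proves positivity. Bounding each divergence by the $\chi^2$ divergence gives $2nd^{-5/2}/\alpha$, which proves (4.2).

Finally, $K(Q^e\|P)\le K(Q'\|P)$. By Pinsker's inequality, $Q^e$ is within $o(1)$ of $P$ and $Q^E$ is within $o(1)$ of $R$. ∎

We call a sample **good** if $\|\hat R-R\|_2^2\le d^{-5/2}$. The same proof applies to the candidate $(1-t)R+tP$ and gives the gap $t(1-\alpha)+o(1)$. Even a small fixed misspecification therefore produces a persistent disagreement.

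### 4.2 Binary visible statistics

**Example 2. A large circuit in the cube.** By (A4), there is an invertible $0$–$1$ matrix $B$ of order $d-1$ whose inverse has an entry of modulus at least $\{c_0(d-1)\}^{(d-1)/2}$. Suppose that this entry lies in column $i$, and let $d$ be large.

Take the following $d+2$ points of $\{0,1\}^d$: the origin, the columns of $B$ with a final zero appended, the unit vector $\mathbf e_i$, and the point $\mathbf o=\mathbf e_d$. The points other than $\mathbf e_i$ are affinely independent, so $L=\mathbb Z\mathbf z$. The coefficients expressing $\mathbf e_i$ through the columns of $B$ form column $i$ of $B^{-1}$. Since the entry of $\mathbf z$ at $\mathbf e_i$ is a nonzero integer,
$$\deg\mathbf z\ge\{c_0(d-1)\}^{(d-1)/2}\ge(cd)^{d/2}+1,\qquad c=c_0/2. \tag{4.3}$$
The last visible coordinate records the frequency of $\mathbf o$.

Let $\Gamma(d,T)$ be the supremum of the gap over all finite families with $\mathbf r_v\in\{0,1\}^d$, all candidates and all attainable data.

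**Theorem 2.** There are absolute constants $c,C>0$ such that, for all sufficiently large $d$ and all $T\ge d^3$,
$$\frac12\min\Big\{1,\frac{(cd)^{d/2}}T\Big\}\le\Gamma(d,T)\le\min\Big\{1,\frac{(Cd)^{d/2}}T\Big\}. \tag{4.4}$$
The upper bound holds for all $d,T\ge1$.

**Proof.** A circuit has at most $d+2$ nonzero entries. By Cramer's rule, their moduli are bounded by minors of order at most $d+1$ of a $0$–$1$ matrix. Hadamard's inequality gives $G\le(d+2)(d+1)^{(d+1)/2}$. Since $n\le2^d$, Theorem 1 proves the upper bound.

For the lower bound use Example 2, with $\alpha=1/4$ and $V$ uniform. If $T<\deg\mathbf z$, Lemma 4 gives a gap of at least $1/2$.

Otherwise, take a good sample of size $T_0=\deg\mathbf z-1$ and append $T-T_0$ copies of $\mathbf o$. The constraints on the other counts do not change. Neither do their conditional law and their minimizer for $\Phi$. The gap is therefore at least $T_0/(2T)$, and (4.3) completes the proof. ∎

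The difference survives the M-step and all later iterations.

**Theorem 3.** For every $\varepsilon>0$ and all sufficiently large $d$, there are a source and a one-parameter model $M$ on $d+2$ states, with $d$ binary visible statistics, having the following property. For each $T$ with
$$d^3\le T\le(cd)^{d/2},$$
with probability at least $1-\varepsilon$, the limit of the EM algorithm is at total variation distance at least $1-\varepsilon$ from every limit point of the em algorithm, whatever their initial points in $M$.

**Proof.** Use Example 2 and (4.1), taking $V$ to be the average of the uniform distribution and the point mass $1_{\mathbf o}$. Put
$$R'=(1-\alpha)R+\alpha1_{\mathbf o},\qquad M=\{P_t=(1-t)R'+tP:\ 0\le t\le1\}.$$
This is a curved exponential family in the full simplex. Assume that the sample is good.

Every E-step returns $\hat R$. Hence EM stops after one iteration at the unique minimizer of $K(\hat R\|P_t)$. The value at $t=0$ is at most
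$$K(\hat R\|R)-\log(1-\alpha)\le2\alpha+o(1).$$
By Pinsker's inequality, the EM limit is within $\sqrt\alpha+o(1)$ of $R$.

By (A2), every limit point $P_t$ of em minimizes $K(D\|P_t)=\min_{Q\in D}K(Q\|P_t)$. The minimum is at most $K(Q'\|P)=o(1)$. All points of $D$ give mass $\hat R(\mathbf o)$ to $\mathbf o$, so Pinsker's inequality shows that $P_t(\mathbf o)-R(\mathbf o)=o(1)$. On the other hand,
$$P_t(\mathbf o)-R(\mathbf o)=(1-t)\alpha\{1-R(\mathbf o)\}\ge(1-t)\alpha/2.$$
Thus $t=1-o(1)$. The two limits are at distance at least $1-\alpha-\sqrt\alpha-o(1)$, and it remains to choose $\alpha$ small. ∎

### 4.3 Boltzmann machines with hidden units

Let $S$ be the family of Boltzmann machines with visible units $x_1,\dots,x_N$ and any number of hidden units. Suppose that we observe the averages of the $x_i$ and of the products $x_ix_j$, $i<j$. Then $d=N(N+1)/2$. If products of *all* orders were observed, the algorithms would coincide by Theorem 5 of Amari (1995).

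**Theorem 4.** For all such machines and all data, the gap is at most $N^{(1/2+o(1))N^2}/T$.

Conversely, let $\varepsilon>0$ and let $N$ be sufficiently large. There are a source of visible patterns and a machine with $d+3$ hidden units such that, for each $T$ with
$$N^6\le T\le N^{N^2/17},$$
the following holds with probability at least $1-\varepsilon$. The mean activity of a designated hidden unit is filled in as at most $\varepsilon$ by the E-step, and as at least $1-\varepsilon$ by the e-step.

**Proof.** The first assertion follows from Theorem 2. For the second, we construct a circuit by connecting ill-conditioned matrices in series.

Put $k=\lfloor N/4\rfloor$ and $m=N-2k$. Write a visible pattern as $(\mathbf x,\mathbf y)\in\{0,1\}^{2k}\times\{0,1\}^m$. Its feature vector consists of the constant 1, the activities and products within each group, and the cross matrix $\mathbf x\mathbf y^\top$. Take a matrix of order $m$ from (A4), with an inverse entry of modulus $\beta\ge(c_0m)^{m/2}$.

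Starting with $j_0=1$, define matrices $B_l$ and column indices $j_l$ for $l=1,\dots,2k$.

- For odd $l$, permute the rows of the chosen matrix to obtain $B_l$ with $|(B_l^{-1})_{j_l,j_{l-1}}|=\beta$.
- For even $l$, let $B_l=I$, and let $j_l$ be a position at which column $j_{l-1}$ of $B_{l-1}$ has a 1.

For each $l$ and $j$, form the pattern $(\mathbf e_l,B_l\mathbf e_j)$. When $j=j_l$ and $l<2k$, replace its first part by $\mathbf e_l+\mathbf e_{l+1}$. A combination of these patterns with coefficients $w_{l,j}$ has cross matrix $\mathbf e_1\mathbf e_1^\top$ exactly when
$$B_1\mathbf w_1=\mathbf e_1,\qquad B_{l+1}\mathbf w_{l+1}=-w_{l,j_l}B_l\mathbf e_{j_l}\quad(1\le l<2k). \tag{4.5}$$
The system is block triangular with invertible diagonal blocks, so the $2km$ cross matrices form a basis. In its solution, each odd stage multiplies the modulus of the designated coefficient by $\beta$, and each even stage preserves it. Hence $|w_{2k,j_{2k}}|=\beta^k$.

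Add all patterns having at most two active units, with the active units in the same group. Their cross matrices vanish, and their feature vectors form a unitriangular basis of the remaining coordinates. We now have $d+1$ affinely independent visible values. Adding the pattern $(\mathbf e_1,\mathbf e_1)$ gives $n=d+2$ patterns $\mathbf s_1,\dots,\mathbf s_n$ with $L=\mathbb Z\mathbf z$ and
$$\deg\mathbf z\ge\beta^k\ge N^{(1/16-o(1))N^2}.$$
Define $R$ and $P$ by (4.1), with $V$ uniform and $\alpha=\varepsilon/2$; we may assume $\varepsilon<1$. Lemma 4 applies throughout the stated range of $T$.

It remains to realize the candidate. Introduce binary hidden units $\zeta_0,\dots,\zeta_n$. For a visible pattern $\mathbf s$, put
$$\mathcal E=\Big(\sum_{j=1}^n\zeta_j-1\Big)^2+\sum_{j=1}^n\zeta_j\|\mathbf s-\mathbf s_j\|_1+\Big(\zeta_0-\sum_{j:z_j>0}\zeta_j\Big)^2.$$
This is a nonnegative quadratic polynomial in the binary units. Its zeros are the $n$ configurations in which exactly one $\zeta_j$ with $j\ge1$ is active, $\mathbf s=\mathbf s_j$, and $\zeta_0$ indicates whether $z_j>0$. Identify these with the $n$ patterns. The Boltzmann distributions
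$$P_W\propto\exp\Big\{\sum_{j=1}^n\zeta_j\log P(\mathbf s_j)-W\mathcal E\Big\}$$
converge to $P$ as $W\to\infty$.

Fix a good sample. It contains every $\mathbf s_j$, so $\mathbf b$ is interior and the e-projection is a machine with finite weights. As $W\to\infty$, the E-step distribution at $P_W$ tends to $\hat R$. The e-step satisfies
$$K(Q^e\|P_W)\le K(Q'\|P_W)\longrightarrow K(Q'\|P)=o(1).$$
Only finitely many samples are involved. Thus one sufficiently large $W$ places $Q^E$ within $o(1)$ of $R$, and $Q^e$ within $o(1)$ of $P$, for all good samples in the range. The proof is completed by $E_R[\zeta_0]\le\alpha$ and $E_P[\zeta_0]\ge1-\alpha$. ∎

## 5 The Faithful Case

We now draw the data from the candidate $P$ itself. Put
$$\Lambda(d,T)=\sup E\big[K(Q^E\|Q^e)\big],$$
where the supremum is over all finite families with $\mathbf r_v\in\{0,1\}^d$ and all $P$. The choice of $P$ may depend on $T$. Averaging the inequality of Csiszár (1984) gives an upper bound of order $(d\log T)/T$. We show that $\log T$ can be replaced by $\log d$, and that this is optimal including the leading constant.

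**Theorem 5.**

1. For all $d\ge1$ and $T\ge2$, $\ \Lambda(d,T)\le(d/T)\log(140d)$.
2. As $d\to\infty$, uniformly in $T\ge d\log d$,
$$\Lambda(d,T)=(1+o(1))\frac{d\log d}{2T}. \tag{5.1}$$
3. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $d$ and $T=\lfloor c_\varepsilon d\log d\rfloor$, some such family and source have a gap of at least $1-\varepsilon$ with probability at least $1-\varepsilon$.

By Pinsker's inequality, the first assertion makes the expected gap small once $T$ is a large multiple of $d\log d$. The third shows that a small multiple is not enough.

### 5.1 Upper bound

Let $X_1,X_2,\dots$ be i.i.d. in $\{0,1\}^d$ with covariance $\Sigma$, and put $Y_m=X_1+\dots+X_m$. We need a bound on point probabilities that permits an arbitrarily degenerate covariance. The use of Fourier inversion and Hölder's inequality over linearly independent vectors follows Halász (1977) and Ferber, Jain and Zhao (2022). We choose the Hölder weights from the expansion of a determinant.

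**Lemma 5.** For every $m\ge1$,
$$\max_{\mathbf s}\Pr\{Y_m=\mathbf s\}\le(ed)^{d/2}\det(I+m\Sigma)^{-1/2}.$$

**Proof.** For nonzero $\mathbf v$, put $\lambda_{\mathbf v}=\frac m2\Pr\{X_1-X_2=\mathbf v\}$, and retain only those with $\lambda_{\mathbf v}>0$. Then $\sum\lambda_{\mathbf v}\mathbf v\mathbf v^\top=m\Sigma$. The characteristic function $\varphi$ of $X_1$ satisfies
$$|\varphi(\boldsymbol\theta)|^m\le\exp\Big\{-\frac m2\big(1-|\varphi(\boldsymbol\theta)|^2\big)\Big\}
=\exp\Big\{-\sum_{\mathbf v}\lambda_{\mathbf v}(1-\cos\mathbf v\cdot\boldsymbol\theta)\Big\}. \tag{5.2}$$

The Cauchy–Binet formula gives
$$\det(I+m\Sigma)=\sum_A\det\operatorname{Gram}(A)\prod_{\mathbf v\in A}\lambda_{\mathbf v},$$
where $A$ ranges over linearly independent sets, including the empty set. Normalize the terms to obtain a distribution $\nu$, and put $w_{\mathbf v}=\nu\{A:\mathbf v\in A\}>0$. Then $\sum w_{\mathbf v}\le d$.

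Every Gram determinant is at most $d^d$. Subadditivity of entropy gives $H(\nu)\le\sum w_{\mathbf v}\log(e/w_{\mathbf v})$. Taking logarithms in the definition of $\nu(A)$ and averaging, we obtain
$$\log\det(I+m\Sigma)\le\sum_{\mathbf v}w_{\mathbf v}\log\frac{\lambda_{\mathbf v}}{w_{\mathbf v}}+d\log(ed). \tag{5.3}$$

The sum in (5.2) is the $\nu$-average of
$$\sum_{\mathbf v\in A}\frac{\lambda_{\mathbf v}}{w_{\mathbf v}}(1-\cos\mathbf v\cdot\boldsymbol\theta).$$
If $\boldsymbol\theta$ is uniform on the torus, the angles $\mathbf v\cdot\boldsymbol\theta$, $\mathbf v\in A$, are independent and uniform modulo $2\pi$. Moreover, $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ gives
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x(1-\cos t)}dt\le x^{-1/2}.$$
Fourier inversion and Hölder's inequality with weights $\nu(A)$ now yield
$$\Pr\{Y_m=\mathbf s\}\le\prod_{\mathbf v}(\lambda_{\mathbf v}/w_{\mathbf v})^{-w_{\mathbf v}/2}.$$
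Together with (5.3), this proves the lemma. ∎

**Proof of the upper bounds in Theorem 5.** Take $X_t=\mathbf r_v(\omega_t)$. Since $Q^E$ has visible mean $\mathbf b$, the Pythagorean relation (A1) gives $K(Q^E\|Q^e)\le K(Q^E\|P)$. The expectation of the latter is the mutual information
$$I(X_1;Y_T)=H(Y_T)-H(Y_{T-1}).$$
These increments are nonincreasing in $T$, by the data processing inequality.

Add to $Y_T$ an independent vector uniform on the unit cube. The Gaussian bound on differential entropy, and then Lemma 5, give respectively
$$H(Y_T)\le\tfrac12\log\det\{2\pi e(T\Sigma+I/12)\},$$
$$H(Y_m)\ge\tfrac12\log\det(I+m\Sigma)-\tfrac d2\log(ed).$$
For $1\le m<T$ we have $T\Sigma+I/12\preceq(T/m)(I+m\Sigma)$. Hence
$$\Lambda(d,T)\le\frac d{2(T-m)}\log\frac{2\pi e^2dT}m. \tag{5.4}$$
The choice $m=\lfloor T/2\rfloor$ proves the first assertion. The choice $m=\lceil T/\log d\rceil$ proves the upper bound in (5.1). ∎

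### 5.2 Lower bound

Each of the $d$ observed sums can carry about $\frac12\log d$ units of information. The E-step uses all of it, whereas the e-step does not. The first part of the next lemma is a coin-weighing argument of Erdős and Rényi (1963). Its constant is familiar from quantitative group testing (Feige and Lellouche, 2020).

**Lemma 6.** Let $d\to\infty$, and let the integers $k\le n\le d^2$ satisfy
$$k/d\to\infty,\qquad\limsup\frac{k\log\{e(n+k)/k\}}{d\log d}<\frac12. \tag{5.5}$$
Assign independent uniform vectors $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_n\in\{-1,1\}^{d-1}$ to $n$ states. Draw $k$ states independently from the uniform distribution $U$, with counts $\mathbf u$. With probability tending to one:

1. No other count vector of total $k$ has the same sum $\sum u_j\boldsymbol\sigma_j$.
2. The e-projection $Q^*$ of $U$ for the observed mean satisfies $K(Q^*\|U)\le\log16$.

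**Proof.** Fix $\mathbf u$. By (A5), a count vector differing from it in $s\ge1$ positions has the same sum with probability at most $\min(1/2,s^{-1/2})^{d-1}$. There are at most $\{n(k+1)\}^s$ such vectors, and at most $\{e(n+k)/k\}^k$ count vectors altogether. Splitting at $s_0=d/\log^2d$, we bound the probability that the first assertion fails by
$$s_0(2d^4)^{s_0}2^{-(d-1)}+\{e(n+k)/k\}^k\,s_0^{-(d-1)/2}.$$
Both terms tend to zero.

For a unit vector $\boldsymbol\theta$, the variable $\boldsymbol\theta\cdot\boldsymbol\sigma_1$ is symmetric, has variance 1, and has fourth moment at most 3. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $3/32$. By (A6), with probability tending to one, every unit vector satisfies $\boldsymbol\theta\cdot\boldsymbol\sigma_j\ge1/2$ for at least $n/16$ indices. On this event,
$$\log E_U[e^{\boldsymbol\theta\cdot\boldsymbol\sigma}]\ge\tfrac12\|\boldsymbol\theta\|_2-\log16\qquad\text{for all }\boldsymbol\theta.$$
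The observed mean has expected squared length at most $d/k+d/n$. Its length is therefore at most $1/2$ with probability tending to one. The dual formula in (A1) proves the second assertion. ∎

**Proof of the lower bounds in Theorem 5.** Replacing signs by zeros and ones is an affine change and affects neither step. Fix $0<\gamma<1/2$, and put
$$k_0=\Big\lfloor\frac{\gamma d\log d}{\log\log d}\Big\rfloor,\qquad n=\lfloor k_0\log d\rfloor.$$
Use the $n$ states of Lemma 6 and one further state $\mathbf o$, whose indicator is the last visible coordinate. Let $P$ spread mass $k_0/T$ uniformly over the $n$ states and put the remainder on $\mathbf o$.

The number $k$ of observations other than $\mathbf o$ has mean $k_0$ and variance at most $k_0$. Thus $|k-k_0|\le k_0^{2/3}$ with probability tending to one, uniformly in $T$. Every sequence of values in this window satisfies (5.5), so Lemma 6 holds uniformly over it. By averaging, we can fix the sign vectors so that its conclusions hold with probability $1-o(1)$ over the sample.

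Both steps then put mass $1-k/T$ on $\mathbf o$. Conditionally on the other states, they are $\mathbf u/k$ and $Q^*$. Since $\mathbf u$ has at most $k$ nonzero entries, (A1) gives
$$K(Q^E\|Q^e)=\frac kT\big\{K(\mathbf u/k\,\|\,U)-K(Q^*\|U)\big\}
\ge\frac kT\log\frac n{16k}=(\gamma+o(1))\frac{d\log d}T.$$
Letting $\gamma$ increase to $1/2$ proves (5.1).

For the third assertion, choose an integer $q\ge2$ with $\log32/\log q\le\varepsilon$, and choose $c_\varepsilon>0$ with $c_\varepsilon\log\{e(q+1)\}<1/2$. Apply Lemma 6 with $k=T$, $n=qT$ and $P=U$, keeping the last coordinate constant and again fixing the signs by averaging. The E-step is supported on the set $A$ of sampled states, and $U(A)\le1/q$. Data processing gives
$$Q^*(A)\log q-\log2\le K(Q^*\|U)\le\log16.$$
Thus $Q^*(A)\le\varepsilon$, and the gap is at least $1-\varepsilon$. ∎

## 6 Observations in the Product Space

For non-identically distributed observations, the data manifold is a product $D_1\times\dots\times D_T$, and both steps act on each factor separately. Amari (1995, Section 8.4) suggested that the M-step would remove their difference asymptotically. A variant of his Example 19 shows that it need not, even for a faithful model.

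**Example 3. Normal multiplication with varying inputs.** At time $t$, a known input $x_t>0$ produces two independent responses with law $N(\mu x_t,\mu^2x_t^2)$, where $\mu>0$. Their average is visible and their mean square is hidden. Let $s_t$ be the visible average divided by $x_t$. Under the true value $\mu_0$, the $s_t$ are independent with law $N(\mu_0,\mu_0^2/2)$. Their first two sample moments satisfy $m_1\to\mu_0$ and $m_2\to3\mu_0^2/2$ almost surely.

The e-projection changes the normal mean and preserves the variance, so
$$K(D_t\|P_\mu)=(s_t-\mu)^2/\mu^2.$$
The em algorithm decreases the sum of these terms. The EM algorithm decreases the negative log likelihood, which is, up to a constant, the same sum plus $T\log\mu$. When $m_1>0$, each objective has exactly one stationary point in $\mu>0$, its minimizer:
$$\hat\mu_{em}=\frac{m_2}{m_1}\longrightarrow\frac32\mu_0,\qquad
\hat\mu_{EM}=\sqrt{m_1^2+2m_2}-m_1\longrightarrow\mu_0.$$
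The estimators therefore have different almost sure limits.

## Conclusions

For i.i.d. observations of an integer-valued visible statistic on a finite sample space, the E-step and the e-step approach each other at rate $1/T$, uniformly in the candidate and the data. The constant is controlled by the integer relations among the visible values. For $d$ binary statistics, the worst-case sample size is $\Theta(d\log d)$ at the true distribution and $\Theta(d)^{d/2}$ in the approximation problem. In the product space, no sample size suffices in general. We have not determined the best power of $n$ in Theorem 1 or the best constants in Theorems 2 and 4.

## Appendix: Results Quoted from the Literature

**(A1)** Let $P$ be strictly positive on a finite set, and let $\mathbf b$ lie in the convex hull of the values of $\mathbf r_v$. The minimizer $Q^e$ in (2.1) is unique and lies in the closure of the family proportional to $Pe^{\boldsymbol\theta\cdot\mathbf r_v}$. It lies in the family itself if $\mathbf b$ is in the relative interior. Every $Q$ with visible mean $\mathbf b$ satisfies
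$$K(Q\|P)=K(Q\|Q^e)+K(Q^e\|P)$$
(Csiszár, 1975). By convex duality,
$$K(Q^e\|P)=\sup_{\boldsymbol\theta}\big\{\boldsymbol\theta\cdot\mathbf b-\log E_P[e^{\boldsymbol\theta\cdot\mathbf r_v}]\big\}.$$

**(A2)** Let $D$ and $M$ be compact convex sets of distributions on a finite set, with all members of $M$ strictly positive. Along alternating minimization from any point of $M$, the divergence converges to $\min_{Q\in D,P\in M}K(Q\|P)$ (Csiszár and Tusnády, 1984).

**(A3)** Every vector $\mathbf v$ in the real kernel of an integer matrix with $n$ columns is a positive combination of at most $n$ circuits $\mathbf z$ such that $z_iv_i>0$ whenever $z_i\ne0$ (Rockafellar, 1969).

**(A4)** There is an absolute constant $c_0>0$ such that, for every $m$, some invertible $m\times m$ matrix of zeros and ones has an inverse entry of modulus at least $(c_0m)^{m/2}$ (Alon and Vu, 1997).

**(A5)** A sum of $s\ge1$ nonzero real numbers with independent uniform signs takes any given value with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le\min(1/2,s^{-1/2})$ (Erdős, 1945).

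**(A6)** For $n$ i.i.d. points in $\mathbb R^{d-1}$, the largest difference between the empirical and true probabilities of a half-space tends to zero in probability as $n/d\to\infty$, uniformly in their distribution (Vapnik and Chervonenkis, 1971, with the Sauer–Shelah bound).
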